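\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}

\title{On the rank and kernel of nearly optimal systematic codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Systematic codes can be shorter than the Griesmer bound. We study how nonlinear they have to be, as measured by the kernel and the rank. We prove a version of the Griesmer bound for unions of cosets of a linear code, and show that systematic codes attain it once the distance is large (and even, in the binary case). In the worst case, a code of dimension $k$ needs $\Omega(k)$ cosets to come within a constant of the Plotkin bound. The rank can be much closer to $k$. Over every fixed finite field and for the same kind of distances, we construct systematic codes of rank $k+O(\log\log k)$ whose length exceeds the Plotkin bound by at most one, whereas linear codes may need $k-3$ or more extra coordinates. For some residue classes of the distance, removing the last coordinate forces the rank to be exponential in $k$. For binary codes and large $d\equiv 2^{v-1}\pmod{2^{k-1}}$, $2\le v<k$, we determine the least rank of an optimal code up to an absolute constant factor.
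\end{abstract}

\section{Introduction}

Let $q=p^{\mu}$ with $p$ prime. By an $(n,M,d)_q$ code we mean a set of $M$ words of $\FF_q^n$ with pairwise Hamming distances at least $d$. The code is \textit{systematic} of \textit{dimension} $k$ if $M=q^k$ and some $k$ coordinates take every value in $\FF_q^k$. Each of its coordinates is then a function of these $k$ message symbols. We write $L_q(k,d)$ for the least length of a linear code of dimension $k$ and distance at least $d$.

Two standard invariants measure how far a code is from being linear.

\begin{defn}
The \textit{rank} of a code $C$ is the dimension of the span of $C-C$. The \textit{kernel} of $C$ is the largest subspace $K$ of $\FF_q^n$ such that $C+K=C$.
\end{defn}

A code of size $q^k$ with a kernel of dimension $k-m$ is a union of $q^m$ cosets of a linear code. If its rank is $k+t$, then it fills a fraction $q^{-t}$ of a coset of a linear code. For linear codes $m=t=0$.

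We put $\theta=q/(q-1)$ and recall two bounds \cite{Plo}, \cite{Gri}, \cite{SS}.

\begin{thm}[Plotkin bound]
The average distance between distinct words in a list of $M$ words of $\FF_q^n$ is at most $\frac{nM}{\theta(M-1)}$. Hence an $(n,q^k,d)_q$ code has
$$
n\ge P_q(k,d):=\lceil P_q^*(k,d)\rceil,\qquad P^*_q(k,d):=\sum_{i=0}^{k-1}\frac{d}{q^i}.
$$
\end{thm}

\begin{thm}[Griesmer bound]
$L_q(k,d)\ge g_q(k,d):=\sum_{i=0}^{k-1}\lceil d/q^i\rceil$.
\end{thm}

For $k\ge3$, the difference $g_q(k,d)-P_q(k,d)$ equals $k-2$ when $q>2$ and $d\equiv1\pmod{q^{k-1}}$. It equals $k-3$ when $q=2$ and $d\equiv 2\pmod{2^{k-1}}$.

Guerrini, Meneghetti and Sala \cite{GMS} (see also \cite{BGMS}) proved the Griesmer bound for systematic codes with several families of distances. They also showed that it fails in general. From a Hadamard matrix of order $2^k+4$, $k>3$, they built a systematic $(2^{k+1}+2,2^k,2^k+2)_2$ code, which meets the Plotkin bound. Alderson \cite{Ald} recently proved the Griesmer bound for all codes of size $q^k$ with $d\le q^2$. These results restrict the distance, whereas we restrict the nonlinearity.

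For large $d$ the optimal length is known in several classes of codes. Linear codes attain the Griesmer bound \cite{SS}, and Kurz \cite{Kur} proved the analogous statement for additive codes. Unrestricted binary codes of even distance attain the Plotkin bound if suitable Hadamard matrices exist \cite{Lev}. The rank and the kernel have been studied mainly for perfect codes and Hadamard codes; see for example \cite{BGH}, \cite{PRV}, \cite{DRV}. We have not found earlier results that relate them to the gap between the two bounds above.

The paper is organized as follows. In Section \ref{sec:bound} we prove a bound for unions of cosets, valid for every distance. Section \ref{sec:schemes} describes the construction used in the rest of the paper. In Section \ref{sec:kernel} we show that the bound is exact for large distances (Theorem \ref{thm:kernel}). In Section \ref{sec:rank} we construct, for fixed $q$ and $d\ge q^{k+O(\log^2k)}$, systematic codes of length at most $P_q(k,d)+1$ and rank $k+O(\log\log k)$ (Theorem \ref{thm:rank}). In Section \ref{sec:plotkin} we show that, in certain residue classes of $d$, length $P_q(k,d)$ requires exponential rank, with matching constructions in the binary case (Theorems \ref{thm:binary} and \ref{thm:qary}). We do not prove that the term $\log\log k$ is necessary; this is discussed in the final section.

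From now on
$$
a=2\ \text{ if } q=2,\qquad a=1\ \text{ if } q>2,
$$
and we call $d$ \textit{admissible} if $q^{a-1}\mid d$, that is, if $q>2$ or $d$ is even. The exactness statement and the length $P_q(k,d)+1$ above refer to admissible $d$. This loses nothing. A parity check raises an odd binary distance by one and preserves the rank and the dimension of the kernel. Puncturing reverses this step without raising the former or lowering the latter.

\section{A version of the Griesmer bound for unions of cosets}\label{sec:bound}

In \cite[Section V]{GMS} a binary code with four words is compared with the linear code spanned by two of them. We apply this idea to cosets and combine it with the Plotkin bound.

\begin{thm}\label{thm:bound}
Let $C$ be a code of length $n$ and distance at least $d$ which is a union of $M\ge q^a$ cosets of a linear code $K$ of dimension $\kappa\ge0$. Put $\lambda=q^a/M$. Then
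$$
n\ge(1-\lambda)\,\theta d+\lambda\, L_q(\kappa+a,d).
$$
\end{thm}

\begin{proof}
Suppose that $K$ vanishes identically in exactly $n_0$ coordinates, and let $n_1=n-n_0$. Choose a representative of each coset. For distinct representatives $u,u'$ let $\delta(u,u')$ be their distance in those $n_0$ coordinates, and let $\bar\delta$ be the average of these numbers. By the Plotkin bound,
\begin{equation}\label{eq:b0}
n\ge n_1+\theta\bar\delta\,(1-1/M).
\end{equation}
All words of $u-u'+K$ have weight at least $d$, and their average weight is $n_1/\theta+\delta(u,u')$. Hence
\begin{equation}\label{eq:b1}
n_1+\theta\bar\delta\ge\theta d.
\end{equation}

We claim that also
\begin{equation}\label{eq:b2}
n_1+\theta\bar\delta\,(1-q^{-a})\ge L_q(\kappa+a,d).
\end{equation}
Let $q>2$. A nonzero word of the linear code $K+\langle u-u'\rangle$ is a scalar multiple of a word of $C-C$, so this code has distance at least $d$. It has dimension $\kappa+1$ and is supported on $n_1+\delta(u,u')$ coordinates. Averaging over pairs gives \eqref{eq:b2}.

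Let $q=2$, and take three distinct representatives $u,u',u''$. The linear code $K+\langle u-u',u-u''\rangle$ has dimension $\kappa+2$ and is contained in $C-C$. It is supported on
$$
n_1+\tfrac12\bigl(\delta(u,u')+\delta(u,u'')+\delta(u',u'')\bigr)
$$
coordinates. Averaging over triples gives $n_1+\frac32\bar\delta\ge L_2(\kappa+2,d)$, which is \eqref{eq:b2}.

Finally, multiply \eqref{eq:b1} by $1-\lambda$ and \eqref{eq:b2} by $\lambda$, and add. The left-hand side of the result is the right-hand side of \eqref{eq:b0}.
\end{proof}

For $a\le m\le k$ we define
$$
B_q(k,m,d)=(1-q^{a-m})\,\theta d+q^{a-m}g_q(k-m+a,d).
$$

\begin{cor}\label{cor:bound}
Let $a\le m\le k$. An $(n,q^k,d)_q$ code whose kernel has dimension at least $k-m$ satisfies $n\ge\lceil B_q(k,m,d)\rceil$. If $m=a$, then $n\ge L_q(k,d)$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:bound} to a $(k-m)$-dimensional subspace of the kernel, and then apply the Griesmer bound.
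\end{proof}

In particular, a union of four cosets of a binary linear code is never shorter than the best linear code of the same size and distance.

For admissible $d$ we have $g_q(a,d)=\theta d(1-q^{-a})$, and therefore
\begin{align}
B_q(k,m,d)&=\sum_{i=0}^{m-1}\frac d{q^i}+q^{a-m}\sum_{j=a}^{k-m+a-1}\left\lceil\frac d{q^j}\right\rceil\label{eq:B1}\\
&=P^*_q(k,d)+q^{a-m}\sum_{j=a}^{k-m+a-1}\left(\left\lceil\frac d{q^j}\right\rceil-\frac d{q^j}\right).\label{eq:B2}
\end{align}

\section{Systematic codes from difference schemes}\label{sec:schemes}

\begin{defn}
A \textit{difference scheme}, or simply a \textit{scheme}, of size $h$ on a finite set $X$ is a list of $h$ functions $f:X\to\FF_q$ with the following property. For all distinct $x,y\in X$, the differences $f(x)-f(y)$ take each value in $\FF_q$ exactly $h/q$ times. A \textit{signed scheme} is defined in the same way, except that functions may have negative integer multiplicities.
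\end{defn}

Difference schemes go back to Bose and Bush \cite{BB}, and they were used to build equidistant codes in \cite{SZZ}. We need three standard facts.
\begin{enumerate}
\item The linear forms are a scheme of size $q^i$ on $\FF_q^i$.
\item Schemes on $X$ can be juxtaposed. So if $h$ and $h'$ are sizes of schemes on $X$, then so is every multiple of $\gcd(h,h')$ which is at least $hh'$.
\item Given schemes of sizes $h$ on $X$ and $h'$ on $Y$, the functions $f(x)+f'(y)$ form a scheme of size $hh'$ on $X\times Y$, their \textit{Kronecker sum}.
\end{enumerate}

The next lemma follows the method of signed designs \cite{GJ}, \cite{Wil}. For $q=2$ it concerns partial Hadamard matrices and is known \cite{dLL}.

\begin{lem}\label{lem:all}
For every finite set $X$, every sufficiently large multiple of $q^a$ is the size of a scheme on $X$.
\end{lem}

\begin{proof}
We may assume $|X|\ge2$. We record the differences at a pair $(x,y)$ as an element $\sum_c n_c[c]$ of the free abelian group on $\FF_q$.

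Fix distinct $x,y\in X$ and $b,c\in\FF_q$. Let $f$ be $b$ at $x$ and zero elsewhere, and let $f'$ be $-c$ at $y$ and zero elsewhere. Give $f+f'$ and the zero function multiplicity $1$, and give $f$ and $f'$ multiplicity $-1$. This signed list has size zero. It contributes $[b+c]-[b]-[c]+[0]$ at the pair $(x,y)$ and nothing at any other unordered pair.

Modulo these contributions, the map $c\mapsto[c]-[0]$ is additive. Since $q^{a-1}\sum_{c}c=0$ in $\FF_q$, they generate a group containing $q^{a-1}\sum_c[c]-q^a[0]$. We can therefore start from $q^a$ copies of the zero function and correct each unordered pair separately. The result is a signed scheme of size $q^a$.

The list of all functions on $X$ is a scheme of size $q^{|X|}$. Adding enough copies of it, we get a scheme of size congruent to $q^a$ modulo $q^{|X|}$. Now apply fact 2).
\end{proof}

We assemble a code from one scheme for each message symbol. When all the schemes consist of linear forms, this is a construction of Solomon--Stiffler type \cite{SS}.

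\begin{prop}\label{prop:layers}
Let $V$ be a vector space of functions $\FF_q^k\to\FF_q$ containing the linear forms. Let $\rho\ge1$ and $\Delta_0=1$, and let $q\mid\Delta_i\mid q^i$ for $1\le i<k$. Suppose that, for $1\le i<k$, every multiple of $\Delta_i$ which is at least $\rho q^i$ is the size of a scheme on $\FF_q^i$ whose members, as functions of $x_1,\dots,x_i$, lie in $V$.

If $d\ge(\rho+qk)q^{k-1}$, then there is a systematic $(n,q^k,d)_q$ code whose coordinate functions lie in $V$, with
$$
n=\sum_{i=0}^{k-1}\frac{b_i}{q^i},\qquad d\le b_i<d+\Delta_i .
$$
Here $b_i$ is an integer combination of $\Delta_i$ and the numbers $\Delta_j/q$ with $i<j<k$. The rank of the code is at most $\dim V$.
\end{prop}

\begin{proof}
For $i=k-1,\dots,0$ in turn, put $d_i=d-(1-1/q)\sum_{j>i}h_j$, and let $h_i$ be the least multiple of $\Delta_i$ with $h_i\ge d_i$. Since $h_i<d_i+q^i$, we have
$$
\frac{d_{i-1}}{q^{i-1}}=\frac{qd_i-(q-1)h_i}{q^i}>\frac{d_i}{q^i}-(q-1).
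$$
As $d_{k-1}=d$, it follows that $h_i\ge\rho q^i$ for all $i$.

For $i\ge1$ choose a scheme of size $h_i$ as in the hypothesis. After subtracting one member from all members, we may assume that it contains the zero function. Layer $i$ of the code consists of the $h_i$ coordinates
$$
x_{i+1}+f(x_1,\dots,x_i),
$$
where $f$ runs through this scheme. Layer $0$ consists of $h_0$ copies of $x_1$. Each $x_{i+1}$ occurs as a coordinate, so the code is systematic.

Suppose that two messages first differ in position $i+1$. Their codewords agree in the layers below $i$ and differ in all of layer $i$. In each layer $j>i$ they agree in exactly $h_j/q$ coordinates. Their distance is therefore
$$
b_i=h_i+(1-1/q)\sum_{j>i}h_j=d+h_i-d_i .
$$
These numbers have the stated properties. In $\sum_ib_i/q^i$ the coefficient of $h_j$ is $q^{-j}+(1-1/q)\sum_{i<j}q^{-i}=1$, so this sum equals $n$. Finally, the matrix whose rows are the codewords has its columns in $V$, which bounds the rank.
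\end{proof}

\begin{cor}\label{cor:chain}
In Proposition \ref{prop:layers}, suppose that a further number $\Delta_k$ is given, that $\Delta_1=q$, and that $\Delta_i\mid\Delta_{i+1}\mid q\Delta_i$ for $0\le i<k$. Put $D_i=\Delta_{i+1}/q$. Then
$$
n\le\left\lceil\ \sum_{i=0}^{k-1}\frac{D_i}{q^i}\left\lceil\frac d{D_i}\right\rceil\ \right\rceil .
$$
\end{cor}

\begin{proof}
The number $D_i$ divides $\Delta_i$ and every $\Delta_j/q$ with $j>i$. Hence $b_i-\Delta_i$ is a multiple of $D_i$ smaller than $d$, and so
$$
b_i\le D_i\lceil d/D_i\rceil+\Delta_i-D_i .
$$
The sum of the terms $(\Delta_i-D_i)/q^i=\Delta_i/q^i-\Delta_{i+1}/q^{i+1}$ is $1-\Delta_k/q^k<1$. The claim follows because $n$ is an integer.
\end{proof}

\section{Optimal systematic codes with a given kernel}\label{sec:kernel}

\begin{thm}\label{thm:kernel}
For every $q$ and $m\ge a$ there is a constant $\rho$ with the following property. Let $k\ge m$, and let $d\ge(\rho+qk)q^{k-1}$ be admissible. Then the least length of an $(n,q^k,d)_q$ code whose kernel has dimension at least $k-m$ is
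$$
\lceil B_q(k,m,d)\rceil,
$$
and it is attained by a systematic code.
\end{thm}

\begin{proof}
The lower bound is Corollary \ref{cor:bound}. For the construction, let $V$ consist of the sums of an arbitrary function of $x_1,\dots,x_m$ and a linear form in the other variables. Put
$$
\Delta_i=q^{\min(i,a)}\quad(i\le m),\qquad \Delta_i=q^{a+i-m}\quad(i\ge m).
$$
For $i\le a$ we use copies of the linear scheme, and for $a<i\le m$ we use Lemma \ref{lem:all}. For $i>m$ we take the Kronecker sum of a scheme on $\FF_q^m$ with the linear forms in $x_{m+1},\dots,x_i$. Thus Proposition \ref{prop:layers} applies with $\rho$ depending only on $q$ and $m$.

By the choice of $V$, the code is a union of $q^m$ cosets of a linear code of dimension $k-m$. In Corollary \ref{cor:chain} we have $D_i\mid d$ for $i<m$, and $D_i=q^{a+i-m}$ for $i\ge m$. The sum appearing there is exactly \eqref{eq:B1}.
\end{proof}

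The case $m=a$ is the classical fact that the Griesmer bound is attained for large $d$. The case $m=k$ says that the Plotkin bound is attained for large admissible $d$. This is a statement of the kind found in \cite{Lev} and \cite{Wil}, and we make no claim of novelty for either endpoint.

\begin{cor}\label{cor:cosets}
Let $a\le m\le k$.
\begin{enumerate}
\item If $d\equiv q^{a-1}\pmod{q^{k-1}}$, then every $(n,q^k,d)_q$ code with a kernel of dimension at least $k-m$ has $n>P_q^*(k,d)+(k-m-1)q^{a-m}$.
\item If $q^{m-a}\ge k$ and $d$ is large and admissible, then some systematic $(n,q^k,d)_q$ code with such a kernel has $n\le P_q(k,d)+1$.
\end{enumerate}
\end{cor}

\begin{proof}
The sum in \eqref{eq:B2} has $k-m$ terms, each smaller than $1$, which gives 2). In case 1) the terms are $1-q^{a-1-j}$, so their sum exceeds $k-m-1$.
\end{proof}

So, for fixed $q$ and the worst residue of $d$, the number of cosets needed to come within a constant of the Plotkin bound is of order $k$. The distances of the counterexamples in \cite{GMS} lie in the class $d\equiv2\pmod{2^{k-1}}$. For large $d$ in this class and $k\ge3$, Theorem \ref{thm:kernel} and \eqref{eq:B2} give the optimal length
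\begin{equation}\label{eq:res2}
P_2(k,d)+\left\lceil\frac{k-m-1}{2^{m-2}}\right\rceil .
\end{equation}
Table \ref{tab:cosets} lists the values for $k=20$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$m$ & 2 & 3 & 4 & 5 & $6,\dots,18$ & $19,20$\\
\hline
$n-P_2(20,d)$ & 17 & 8 & 4 & 2 & 1 & 0\\
\hline
\end{tabular}
\vspace{.1cm}
\caption{The excess in \eqref{eq:res2} for unions of $2^m$ cosets, $k=20$}\label{tab:cosets}
\end{table}

\begin{rem}
The construction also works for some small distances. Take $q=2$, $k=5$, and linear layers of sizes $1,2,4,8$. Eight rows of a Hadamard matrix of order $12$ give a scheme on $\FF_2^3$. For the last layer use its Kronecker sum with the linear forms in $x_4$, of size $24$. This gives a systematic $(39,32,20)_2$ code which is a union of eight cosets. Since $g_2(5,20)=40$, four cosets would not suffice.
\end{rem}

\section{A family of systematic codes of small rank}\label{sec:rank}

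In the last section the first $m$ variables entered through arbitrary functions, so the rank could exceed $k$ by almost $q^m$. We now use very few nonlinear functions. By Proposition \ref{prop:layers}, layer $i$ costs less than $\Delta_i/q^i$ coordinates above the Plotkin bound. We therefore want schemes on $\FF_q^i$ whose sizes are divisible by only a small power of $p$ compared with $q^i$.

Let $j\ge1$ and put
$$
R=(p-1)j,\qquad N=p^2R^2,\qquad t=\lceil\log_p(2pN)\rceil\le2\log_pj+7 .
$$
We call $z\in\FF_q^N$ \textit{almost constant} if there is $c\ne0$ such that $z_l=c$ for all but at most $R$ indices $l$. The set of these vectors is invariant under nonzero scalars and does not contain $0$.

We show that linear forms alone can handle all differences which are not almost constant, and that $t$ further functions handle the rest. The use of almost constant vectors is borrowed from the examples of K\v{r}\'i\v{z} \cite{Kri} and Ruzsa \cite{Ruz} on difference sets and sumsets.

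\subsection{Two lemmas}

\begin{lem}\label{lem:weights}
There is a function $w:\FF_q^N\to\ZZ$ such that $|w|\le p3^N$ and $\sum_\xi w(\xi)=(p-1)q^N/p^j$, with the following property. If $z\ne0$ is not almost constant, then $\sum_{\xi\cdot z=c}w(\xi)$ does not depend on $c\in\FF_q$.
\end{lem}

\begin{proof}
Let $\psi$ be a nontrivial additive character of $\FF_q$, and let $\zeta$ be a primitive $p$-th root of unity. For $c\in\FF_p^*$ and $\xi\in\FF_q^N$ put $u_l=\psi(c\xi_l)$ and
$$
\tau_c(\xi)=\sum_{|S|>R}\ \prod_{l\in S}(1-u_l)\prod_{l\notin S}u_l ,
\qquad w(\xi)=p^{-j}\sum_{c\in\FF_p^*}\tau_c(\xi),
$$
where $S$ runs through subsets of $\{1,\dots,N\}$. Clearly $|\tau_c|\le3^N$.

In $\ZZ[\zeta]$ each term of $\tau_c(\xi)$ is divisible by $(1-\zeta)^{(p-1)j}$, and hence by $p^j$. The sum over $c$ is the trace of $\tau_1(\xi)$, so it is rational. Thus $w(\xi)$ is an integer.

The same sum taken over all subsets $S$ equals $\prod_l\bigl((1-u_l)+u_l\bigr)=1$. So $\tau_c(\xi)$ is $1$ minus the sum over $|S|\le R$. The latter expands into products $\prod_{l\in T}u_l$ with $|T|\ge N-R$. Consequently
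$$
p^jw(\xi)=p-1+\sum_{y\text{ almost constant}}\alpha_y\,\psi(\xi\cdot y)
$$
with coefficients $\alpha_y$ independent of $\xi$. Orthogonality of characters now gives the value of $\sum_\xi w(\xi)$. If $z\neq0$ is not almost constant, it also gives $\sum_\xi w(\xi)\psi(b\,\xi\cdot z)=0$ for all $b\in\FF_q^*$. This is equivalent to the last assertion.
\end{proof}

\begin{lem}\label{lem:colour}
There is a map $\varphi:\FF_q^N\to\FF_q^t$ such that $\varphi(x)\ne\varphi(y)$ whenever $y-x$ is almost constant.
\end{lem}

\begin{proof}
Choose $\mu$ additive characters of $\FF_q$ which generate the character group. For each such character $\psi$ put
$$
F_u(x)=\sum_{l=1}^N\psi(x_l)\exp(2\pi\mathrm{i}\,ul/N),\qquad 0\le u<N .
$$
By Parseval's identity $\sum_u|F_u(x)|^2=N^2$, so we can choose $u=u(x)$ with $|F_u(x)|\ge\sqrt N=pR$. Divide the punctured complex plane into $2p$ half-open sectors of angle $\pi/p$. The $\psi$-colour of $x$ is the pair formed by $u(x)$ and the sector containing $F_{u(x)}(x)$. There are at most $2pN\le p^t$ colours for each $\psi$. So the $\mu$ colours of $x$ can be encoded as a vector $\varphi(x)\in\FF_q^t$.

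Suppose that $y_l-x_l=c\ne0$ for all but at most $R$ indices and that $\varphi(x)=\varphi(y)$. Choose $\psi$ among our characters with $\psi(c)\ne1$, and let $u=u(x)=u(y)$. Then
$$
|F_u(y)-\psi(c)F_u(x)|\le2R\le\tfrac2p|F_u(x)|\le\sin(\pi/p)\,|F_u(x)| .
$$
So the angle between $F_u(y)$ and $\psi(c)F_u(x)$ is at most $\pi/p$. The angle between $\psi(c)F_u(x)$ and $F_u(x)$ is at least $2\pi/p$. Hence the angle between $F_u(x)$ and $F_u(y)$ is at least $\pi/p$, and they cannot lie in the same sector. This is a contradiction.
\end{proof}

\subsection{The schemes and the codes}

In the rest of this section $\gamma$ denotes a sufficiently large constant depending only on $q$.

\begin{prop}\label{prop:small}
For every $J\ge1$ there are integers $N$ and $t$ with
$$
J+2\le N\le\gamma J^2,\qquad t\le2\log_pJ+\gamma,
$$
and a map $\varphi:\FF_q^N\to\FF_q^t$, such that the following holds for all $i\ge N$. Every multiple of $q^i/p^J$ which is at least $q^{i+\gamma J^2}$ is the size of a scheme on $\FF_q^i$ whose members are linear combinations of $x_1,\dots,x_i$ and the components of $\varphi(x_1,\dots,x_N)$.
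\end{prop}

\begin{proof}
Let $j$ be the least positive integer with $j\ge J+\mu(2\log_pj+7)$, and take $N$, $t$, $w$, $\varphi$ as above. Then $J\le j=O_q(J)$, which gives the bounds on $N$ and $t$. Moreover $j-\mu t\ge J$.

Put $W=p3^N$. For $\xi\in\FF_q^N$ and $\eta\in\FF_q^t$, take the function $\xi\cdot x+\eta\cdot\varphi(x)$ with multiplicity $W+w(\xi)\ge0$. We check that this is a scheme on $\FF_q^N$. Let $x\ne y$.
\begin{itemize}
\item If $\varphi(x)\ne\varphi(y)$, then for each $\xi$ the differences are equidistributed as $\eta$ varies.
\item If $\varphi(x)=\varphi(y)$, then $x-y$ is not almost constant by Lemma \ref{lem:colour}. For each $\eta$ the differences $\xi\cdot(x-y)$ are equidistributed for the weight $w$, by Lemma \ref{lem:weights}, and also for the constant weight $W$.
\end{itemize}
The size of this scheme is
$$
h=\frac{q^{N+t}}{p^j}\,\bigl(p^jW+p-1\bigr).
$$
The last factor is prime to $p$. Hence $\gcd(h,q^N)=q^N/p^{\,j-\mu t}$, which divides $q^N/p^J$. Since $hq^N\le q^{\gamma J^2}$, juxtaposition with copies of the linear scheme proves the claim for $i=N$. For $i>N$ take Kronecker sums with the linear forms in the remaining variables.
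\end{proof}

A bounded excess of rank already removes all but an arbitrarily small fraction of the gap, for large $k$.

\begin{cor}
Let $J\ge1$ and $d\ge(q^{\gamma J^2}+qk)q^{k-1}$. There is a systematic $(n,q^k,d)_q$ code of rank at most $k+2\log_pJ+\gamma$ with
$$
n\le P_q(k,d)+kp^{-J}+\gamma J^2 .
$$
\end{cor}

\begin{proof}
Apply Proposition \ref{prop:layers} with linear schemes and $\Delta_i=q^i$ for $i<N$, and with the schemes of Proposition \ref{prop:small} and $\Delta_i=q^i/p^J$ for $N\le i<k$. Then $n\le P^*_q(k,d)+\sum_i\Delta_i/q^i$.
\end{proof}

To remove the term $\gamma J^2$ we treat the first $N$ layers recursively.

\begin{thm}\label{thm:rank}
Fix $q$. There is a constant $\gamma'$ such that, for every $k\ge2$ and every admissible $d\ge q^{k+\gamma'\log^2k}$, there is a systematic $(n,q^k,d)_q$ code with
$$
n\le P_q(k,d)+1
$$
and rank at most $k+(2+o(1))\log_p\log k$, where $o(1)$ refers to $k\to\infty$ and is independent of $d$.
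\end{thm}

\begin{proof}
Write $N(J)$ and $t(J)$ for the integers in Proposition \ref{prop:small}. Choose a constant $k^*\ge4$ such that $N(\lceil2\log_px\rceil)\le\sqrt x$ for all $x>k^*$. Put $k_0=k$. As long as $k_\nu>k^*$, put
$$
J_\nu=\lceil2\log_pk_\nu\rceil,\qquad k_{\nu+1}=N(J_\nu)\le\sqrt{k_\nu}\le k_\nu/2 .
$$
The process stops at some $k_s\le k^*$.

For $\nu<s$ and $k_{\nu+1}\le i<k_\nu$ we use the schemes of Proposition \ref{prop:small} with $J=J_\nu$, and set $\Delta_i=q^i/p^{J_\nu}$. This is a multiple of $q^2$, because $i\ge J_\nu+2$. For $1\le i<k_s$ we set $\Delta_i=q^{\min(i,a)}$, and use linear schemes if $i\le a$ and Lemma \ref{lem:all} otherwise. Let $V$ be spanned by the linear forms, the components of the $s$ maps $\varphi$, and all functions of $x_1,\dots,x_{k_s}$. Proposition \ref{prop:layers} applies with $\rho=q^{O(\log^2k)}$, which gives the stated range of $d$.

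We estimate the rank. We have $t(J_0)\le2\log_p\log k+O(1)$ and $k_1=O(\log^2k)$. Since $k_{\nu+1}\le\sqrt{k_\nu}$, there are $O(\log\log\log k)$ further steps, and each of them has $t(J_\nu)=O(\log\log\log k)$. Therefore
$$
\dim V\le k+q^{k^*}+\sum_{\nu<s}t(J_\nu)\le k+(2+o(1))\log_p\log k .
$$

We now estimate the length. We have $b_0=d$. For $i\ge1$ we claim that $b_i-d\le\Delta_i-q^{a-1}$. This is clear for $q>2$. For $q=2$ it holds because $d$, $\Delta_i$ and all $\Delta_j/2$ with $j\ge2$ are even, so that $b_i$ is even too. Hence
$$
n-P^*_q(k,d)=\sum_{i=0}^{k-1}\frac{b_i-d}{q^i}
\le\sum_{a\le i<k_s}\frac{q^a-q^{a-1}}{q^i}+\sum_{\nu<s}k_\nu p^{-J_\nu}.
$$
The first sum is smaller than $1$. The second is at most $\sum_{\nu<s}1/k_\nu\le2/k^*<1$. So $n<P^*_q(k,d)+2$, and thus $n\le P_q(k,d)+1$.
\end{proof}

\begin{rem}\label{rem:one}
For $q=2$, rank $k+1$ gives no advantage over linear codes. The argument is close to the extension theorem of Alderson and G\'acs \cite{AG}. Let $C\ni0$ have size $2^k$ and span a space $U$ of dimension $k+1$. Let $S$ be the set of nonzero words of $U$ of weight less than $d$. For $z\in S$ the set $C+z$ is disjoint from $C$, so it equals $U\setminus C$. Hence no sum of an odd number of elements of $S$ vanishes, and some nonzero linear form on $U$ equals $1$ on $S$. Its zero set is a linear code of dimension $k$ and distance at least $d$.
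\end{rem}

\section{On the rank of codes meeting the Plotkin bound}\label{sec:plotkin}

For large admissible $d$, the optimal length is $P_q(k,d)$ by Theorem \ref{thm:kernel}. We show that the extra coordinate in Theorem \ref{thm:rank} cannot be removed in general. The lower bounds in this section do not assume that the code is systematic or that $d$ is large.

\begin{lem}\label{lem:equi}
Let $C$ be an $(n,q^k,d)_q$ code, and put $\varepsilon=(q-1)q^{k-1}\bigl(n-P_q^*(k,d)\bigr)$. Then $C$ contains at least $q^k/(1+\varepsilon)$ words whose pairwise distances all equal $d$.
\end{lem}

\begin{proof}
By the Plotkin bound, the average over $x\in C$ of $\sum_{y\ne x}(\dd(x,y)-d)$ is at most $nq^k/\theta-(q^k-1)d=\varepsilon$. So the graph joining two codewords at distance greater than $d$ has average degree at most $\varepsilon$. Tur\'an's theorem gives an independent set of the required size.
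\end{proof}

\subsection{The case $q=2$}

The next lower bound adapts the splitting of monomials used by Croot, Lev and Pach \cite{CLP} to congruences modulo a power of $2$.

\begin{thm}\label{thm:binary}
Let $2\le v<k$, $\ell=\lfloor v/2\rfloor$ and $d\equiv2^{v-1}\pmod{2^{k-1}}$.
\begin{enumerate}
\item Every $(P_2(k,d),2^k,d)_2$ code has rank at least $\frac1{44}\,\ell\,2^{k/\ell}$.
\item If $d$ is large enough in terms of $k$, then there is a systematic $(P_2(k,d),2^k,d)_2$ code of rank at most $2\,\ell\,2^{k/\ell}$.
\end{enumerate}
\end{thm}

\begin{proof}
1) Let $C$ be such a code, of length $n$ and rank $r$, translated so that $0\in C$. We have $n-P_2^*(k,d)=2^{v-k}$, so $\varepsilon=2^{v-1}$ in Lemma \ref{lem:equi}. Hence there is a set $E\subseteq C$ of at least $2^{k-v}$ words with pairwise distances $d$.

Choose a basis of the span of $C$, and identify codewords with vectors $x\in\{0,1\}^r$. Each of the $n$ coordinates is a linear form $f$ in $x$. For $x,y\in E$ we have
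\begin{equation}\label{eq:gram}
(2d-n)+\sum_f(-1)^{f(x)}(-1)^{f(y)}=2d-2\,\dd(x,y),
\end{equation}
so these numbers form the matrix $2dI$.

Over the integers, $(-1)^{f(x)}$ is a product of distinct factors $1-2x_i$. Writing $x_S=\prod_{i\in S}x_i$, the left-hand side of \eqref{eq:gram} therefore has the form
$$
\sum_{S,T}c_{S,T}\,2^{|S|+|T|}x_Sy_T,\qquad c_{S,T}\in\ZZ .
$$
The terms with both $|S|>\ell$ and $|T|>\ell$ vanish modulo $2^{v+1}$. Group the other terms by $S$ if $|S|\le\ell$, and by $T$ otherwise. This shows that $2dI\equiv G\pmod{2^{v+1}}$ for an integer matrix $G$ of rank at most $2\sum_{i\le\ell}\binom ri$.

If $G$ were singular, it would annihilate an integer vector with an odd entry, and then $2^{v+1}$ would divide $2d$. This is false. Since $r\ge k>\ell$, we conclude that
$$
2^{k-v}\le|E|\le2\sum_{i\le\ell}\binom ri\le2\left(\frac{\mathrm{e}\,r}{\ell}\right)^{\ell}.
$$
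Finally $(v+1)/\ell\le4$ and $16\,\mathrm{e}<44$.

2) Split the $k$ variables into $\ell$ blocks of at most $\lceil k/\ell\rceil$ variables. Let $V$ be spanned by the functions which depend on a single block, so that $\dim V\le\ell\,2^{\lceil k/\ell\rceil}\le2\ell\,2^{k/\ell}$. Put $\Delta_i=2^{\min(i,v)}$.

For $i\le v$ we use linear schemes. For $i>v$ we apply Lemma \ref{lem:all} to the part of each block which lies among $x_1,\dots,x_i$, and take Kronecker sums. This gives schemes in $V$ of size $4^\ell u^\ell$ for all large $u$. Juxtaposing those for two consecutive values of $u$ gives all large multiples of $4^\ell$, and $4^\ell$ divides $2^v$. In Corollary \ref{cor:chain} every $D_i$ divides $2^{v-1}$, and hence $d$. So the length is $P_2(k,d)$.
\end{proof}

The case $v=2$ covers the counterexamples of \cite{GMS}: every $(2^{k+1}+2,2^k,2^k+2)_2$ code with $k\ge3$ has rank at least $2^k/44$. For large $d$ in the same residue class, one more coordinate lowers the least rank from order $2^k$ to $k+O(\log\log k)$.

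\subsection{The case $q>2$}

\begin{thm}\label{thm:qary}
Let $q>2$, $k\ge2$ and $d\equiv q-1\pmod{q^{k-1}}$. Every $(P_q(k,d),q^k,d)_q$ code has rank at least $q^{(k-1)/(q-1)}-1$.
\end{thm}

\begin{proof}
Here $P_q(k,d)-P_q^*(k,d)=q^{1-k}$, so $\varepsilon=q-1$. Lemma \ref{lem:equi} gives a set $E$ of at least $q^{k-1}$ codewords with pairwise distances $d$. Translate the code so that it contains $0$, and let $r$ be its rank.

For $y\in E$, consider the function $x\mapsto d-\sum_{l}(x_l-y_l)^{q-1}$, with values in $\FF_q$. On the span of the code it is a polynomial of degree at most $q-1$ in $r$ variables. Its value is $d-\dd(x,y)$ modulo $p$. So it vanishes on $E\setminus\{y\}$, and it does not vanish at $y$ because $p\nmid d$. These polynomials are therefore linearly independent, and
$$
q^{k-1}\le\binom{r+q-1}{q-1}\le(r+1)^{q-1}.\qedhere
$$
\end{proof}

\section{Conclusions}\label{sec:conclusions}

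For large admissible distances, the kernel and the rank affect the length of systematic codes very differently. The effect of the kernel is given exactly by Theorem \ref{thm:kernel}: the gap between the two classical bounds shrinks essentially in proportion to the number of cosets. By contrast, $O(\log\log k)$ extra dimensions in the span reduce the gap to at most one coordinate (Theorem \ref{thm:rank}). Closing it completely can require exponential rank (Theorems \ref{thm:binary} and \ref{thm:qary}).

We leave open whether rank $k+O(1)$ suffices to come within a constant of the Plotkin bound. Our only lower bound in this direction is Remark \ref{rem:one}. Improving Proposition \ref{prop:small} to bounded $t$ would have the following consequence for $q=2$. Let $A\subseteq\FF_2^{N+t}$ be the graph of $\varphi$, so that $2^t$ translates of $A$ cover the space. The members of a scheme as in that proposition are linear forms on $\FF_2^{N+t}$, and their restrictions to any subspace $H\subseteq A-A$ are equidistributed. So $|H|$ divides the size of the scheme, and $A-A$ contains no subspace of codimension less than $J$. Bounded $t$ and unbounded $J$ would thus give a negative answer to the analogue over $\FF_2$ of a question of Katznelson on recurrence \cite{Kat}.

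Our constructions also need $d$ to be larger than $q^k$ by a factor growing with $k$. We do not know how small the rank of a code of length $P_2(k,d)+1$ can be at the distance $d=2^k+2$ considered in \cite{GMS}.

\begin{thebibliography}{99}

\bibitem{Ald} T. Alderson, \emph{Length-maximal codes over arbitrary alphabets: structure, distance distributions, and nonexistence}, arXiv:2604.03784, 2026.

\bibitem{AG} T. L. Alderson and A. G\'acs, \emph{On the maximality of linear codes}, Des. Codes Cryptogr. 53 (2009), 59--68.

\bibitem{BGH} H. Bauer, B. Ganter and F. Hergert, \emph{Algebraic techniques for nonlinear codes}, Combinatorica 3 (1983), 21--33.

\bibitem{BGMS} E. Bellini, E. Guerrini, A. Meneghetti and M. Sala, \emph{On the Griesmer bound for nonlinear codes}, arXiv:1502.07379, 2015.

\bibitem{BB} R. C. Bose and K. A. Bush, \emph{Orthogonal arrays of strength two and three}, Ann. Math. Statist. 23 (1952), 508--524.

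\bibitem{CLP} E. Croot, V. F. Lev and P. P. Pach, \emph{Progression-free sets in $\ZZ_4^n$ are exponentially small}, Ann. of Math. 185 (2017), 331--337.

\bibitem{dLL} W. de Launey and D. A. Levin, \emph{A Fourier-analytic approach to counting partial Hadamard matrices}, Cryptogr. Commun. 2 (2010), 307--334.

\bibitem{DRV} S. T. Dougherty, J. Rif\`a and M. Villanueva, \emph{Ranks and kernels of codes from generalized Hadamard matrices}, IEEE Trans. Inform. Theory 62 (2016), 687--694.

\bibitem{GJ} J. E. Graver and W. B. Jurkat, \emph{The module structure of integral designs}, J. Combin. Theory Ser. A 15 (1973), 75--90.

\bibitem{Gri} J. H. Griesmer, \emph{A bound for error-correcting codes}, IBM J. Res. Develop. 4 (1960), 532--542.

\bibitem{GMS} E. Guerrini, A. Meneghetti and M. Sala, \emph{On optimal nonlinear systematic codes}, arXiv:1506.03227, 2015.

\bibitem{Kat} Y. Katznelson, \emph{Chromatic numbers of Cayley graphs on $\ZZ$ and recurrence}, Combinatorica 21 (2001), 211--219.

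\bibitem{Kri} I. K\v{r}\'i\v{z}, \emph{Large independent sets in shift-invariant graphs}, Graphs Combin. 3 (1987), 145--158.

\bibitem{Kur} S. Kurz, \emph{Additive codes attaining the Griesmer bound}, arXiv:2412.14615, 2024.

\bibitem{Lev} V. I. Levenshtein, \emph{The application of Hadamard matrices to a problem in coding}, Problems of Cybernetics 5 (1964), 166--184.

\bibitem{PRV} K. T. Phelps, J. Rif\`a and M. Villanueva, \emph{Rank and kernel of binary Hadamard codes}, IEEE Trans. Inform. Theory 51 (2005), 3931--3937.

\bibitem{Plo} M. Plotkin, \emph{Binary codes with specified minimum distance}, IRE Trans. Inform. Theory 6 (1960), 445--450.

\bibitem{Ruz} I. Z. Ruzsa, \emph{Arithmetic progressions in sumsets}, Acta Arith. 60 (1991), 191--202.

\bibitem{SZZ} N. V. Semakov, V. A. Zinov'ev and G. V. Zaitsev, \emph{A class of maximum equidistant codes}, Problems Inform. Transmission 5 (1969), no.~2.

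\bibitem{SS} G. Solomon and J. J. Stiffler, \emph{Algebraically punctured cyclic codes}, Inform. Control 8 (1965), 170--179.

\bibitem{Wil} R. M. Wilson, \emph{The necessary conditions for $t$-designs are sufficient for something}, Utilitas Math. 4 (1973), 207--215.

\end{thebibliography}

\end{document}
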